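\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Longer Jobs, Larger Losses:\\ The Sharp Worst-Case Value of Advance Notice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A worker who learns her schedule in advance can make better decisions about saving. Nokhiz, Ruwanpathirana, Bhaskara and Venkatasubramanian showed that, with square-root utility and incomes in $[0,Y]$, a lookahead of $k$ steps can be worth $\Omega(k\sqrt Y)$ in total utility. They also observed that this is tight provided consumption stays of the order of income.

We show that optimal consumption need not stay of that order, and that lookahead can be worth more by an unbounded factor. For a job of $T$ steps and every $1\le k<T$, the largest possible value of $k$ steps of lookahead is
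\[
\frac{\sqrt{\pi/2}}{\Gamma(1/4)}\;k\sqrt Y\,\Big(\ln\frac Tk\Big)^{1/4}+O(k\sqrt Y).
\]
The upper bound holds for arbitrarily correlated incomes. A single two-state Markov chain attains it for all $k$ at once. In particular, no bound that is independent of the length of the job holds even for one step of notice.

We prove the corresponding formula for any two levels of lookahead, any guaranteed minimum pay, and any utility $c^\alpha$ with $0<\alpha<1$. This lets us compare interventions by their effect on the worst case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many hourly workers find out how much they will work, and so how much they will earn, only shortly beforehand. A worker who cannot borrow must then guess how much to set aside. Rules on advance notice are meant to reduce the cost of such guesses, and it is natural to ask how large that cost can be.

Nokhiz, Ruwanpathirana, Bhaskara and Venkatasubramanian \cite{NRBV} posed this question as an online consumption problem. A worker receives an income in $[0,Y]$ at each of $T$ steps, may save but not borrow, and gains utility $\sqrt c$ from consuming $c$. Their main theorem gives an instance, with no discounting and no interest, on which a worker who sees $k$ steps ahead gains $\Omega(k\sqrt Y)$ over any worker who does not. They also show that the gain is at most the utility collected in the last $k$ steps. This is $O(k\sqrt Y)$ if consumption is $O(Y)$, which suggests that their theorem is the best possible.

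However, the condition on consumption can fail for an optimal worker. If a long spell of low pay is always possible, she keeps building precautionary savings, and late in the job she spends them at a rate far above her income. We show that this changes the answer. Writing $V_k$ for the optimal expected utility with lookahead $k$, we prove that for all $1\le k<T$,
\begin{equation}\label{eq:headline}
\sup_{\text{instances}}\,(V_k-V_0)=\frac{\sqrt{\pi/2}}{\Gamma(1/4)}\;k\sqrt Y\,\Big(\ln\frac Tk\Big)^{1/4}+O(k\sqrt Y).
\end{equation}
The constant is about $0.3457$. The previously known lower bound has the order of the error term.

The exponent has a short informal explanation. Each time the remaining duration of the job halves, news about future pay can move consumption by an amount of order $Y$. There are about $\log(T/k)$ halvings before the end of the job comes into view, and the moves accumulate like a random walk. Final consumption therefore has order $Y\sqrt{\log(T/k)}$. We show that one more step of notice is worth about half the utility of final consumption.

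\paragraph{Contributions.} Our results are the following.
\begin{itemize}
\item \textbf{A Larger Advantage from Lookahead:} We improve the lower bound of \cite[Theorem~1]{NRBV} by a factor of order $(\ln(T/k))^{1/4}$, in the same setting. The instance is a two-state Markov chain that does not depend on $k$ (Theorem~\ref{thm:lower}).

\item \textbf{A Matching Upper Bound:} No income process gives a larger leading term, including its constant. We assume nothing about consumption or about the dependence between incomes (Theorem~\ref{thm:upper}). Both theorems cover every pair of lookaheads and every utility $c^\alpha$ with $0<\alpha<1$.

\item \textbf{The Marginal Value of Notice:} On every instance, we bound the value of one more step of lookahead from above and below by the expected utility of the last step of an optimal plan (Lemma~\ref{lem:marginal}).

\item \textbf{Mitigation Strategies:} We quantify the effect on the worst case of a minimum notice, of guaranteed pay, and of a limit on the persistence of income shocks (\S\ref{sec:interventions}).
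\end{itemize}

We review earlier work in \S\ref{sec:related} and set up the model in \S\ref{sec:model}. The two bounds are proved in \S\ref{sec:theory}. We apply them to interventions in \S\ref{sec:interventions} and discuss their limits in \S\ref{sec:discussion}.

\section{Related Work}
\label{sec:related}

\paragraph{Work Schedules and Lookahead.}
The model and the question are from \cite{NRBV}. Their instance has a single random change of income, halfway through a period of $k$ steps. Their upper bound \cite[Lemma~2]{NRBV} lets the uninformed worker copy the informed one with a delay of $k$ steps. Our results are consistent with that lemma: what fails on our instance is the additional condition that consumption is $O(Y)$. The lower bound is restated in \cite[Theorem~6]{Autonomy}. We know of no earlier improvement of it.

\paragraph{Consumption Models.}
The martingale and supermartingale properties of marginal utility are classical \cite{Schechtman,Hall}. So is the second-order expansion that relates expected consumption growth to its variance \cite{Dynan}. Lemmas~\ref{lem:plan}(i) and~\ref{lem:drift} are the versions of these facts that we need. The closest precedent for our mechanism is due to Chamberlain and Wilson \cite{CW}. They show that an infinitely lived consumer's consumption grows without bound if income is sufficiently random and the interest rate is at least the discount rate. We need the largest possible growth over a finite horizon, and its connection with lookahead. Advance information has also been studied in calibrated economic models \cite{GKV,SS}.

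\paragraph{Lookahead in Online Control.}
An energy harvesting transmitter faces a similar problem, with a battery in place of savings. Zibaeenejad, Yang and Chen \cite{ZYC} study its long-run average throughput with lookahead, for independent arrivals and a finite battery. Merlis, Baudry and Perchet \cite{MBP} bound the multiplicative value of reward lookahead in reinforcement learning. Bray \cite{Bray} determines the lookahead needed to keep costs bounded in a loss network. These results concern other objectives and do not give the additive gap in \eqref{eq:headline}.

\paragraph{Duality and Diffusion Approximation.}
Pricing a borrowing constraint by a decreasing multiplier is a standard method \cite{HP}, as is bounding the value of information by duality \cite{BSS}. Bessel processes are the known limits of chains whose drift is inversely proportional to their position \cite{Lamperti}. Our comparison with a Bessel process uses the perturbed test function method \cite{Kushner}. We prove all the estimates we use.

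\section{Consumption and Savings with Lookahead}
\label{sec:model}

\subsection{Our Model}

We work in the setting of \cite[Theorem~1]{NRBV}: the discount factor and the returns equal $1$, and there are no initial assets. The utility is $u(c)=c^\alpha$ with $0<\alpha<1$, and we put $\gamma=1-\alpha$. An \emph{instance} is a sequence of random incomes $y_1,\dots,y_T\in[Y-D,Y]$ with a known joint distribution, where $0<D\le Y$. The case considered in \cite{NRBV} is $\alpha=1/2$ and $D=Y$.

Let $(\F_t)$ be the information available without lookahead. It may be any filtration to which the incomes are adapted. In our lower bounds it is the one they generate. We set $\F_t=\F_T$ for $t>T$. A \emph{plan with lookahead $k$} is a sequence of $\F_{t+k}$-measurable consumptions $c_t\ge0$ whose savings satisfy\footnote{As in the proof of \cite[Theorem~1]{NRBV}, income can be spent in the step in which it is earned. If it can only be spent from the next step, the first step is idle and the rest is our model with horizon $T-1$ and lookaheads shifted by at most one. This does not affect \eqref{eq:headline}.}
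\[
b_t:=\sum_{r\le t}(y_r-c_r)\ge0\qquad(1\le t\le T).
\]
The value of lookahead $k$ is
\[
V_k=\sup\ \E\sum_{t=1}^Tu(c_t),
\]
taken over these plans. Randomization does not help, since averaging a plan over its private coins preserves feasibility and does not lower its expected utility.

\paragraph{Conventions.}
Constants in $O(\cdot)$ depend only on $\alpha$, and statements about random variables hold almost surely. In all lemmas and proofs we scale to $Y=1$, so that $D\le1$.

In the lemmas we also assume that $y_1\ge\eta$ for some constant $\eta>0$. This loses no generality. Indeed, replacing $y_1$ by $\max(y_1,\eta)$ changes each $V_k$ by at most $Tu(\eta)$, because a plan for the new instance becomes feasible for the old one when its first $\eta$ units of consumption are dropped. None of our bounds depends on $\eta$, so we may let $\eta\to0$.

\subsection{The Optimal Plan}

Fix a lookahead $0\le k<T$, and write
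\[
\E_t=\E[\,\cdot\mid\F_{t+k}],\qquad n_t=T-t,\qquad w_t=b_t/n_t\quad(0\le t<T),\qquad N=T-k.
\]
Thus $w_t$ is the savings per remaining step, and from step $N$ on the worker knows all her incomes.

\begin{lemma}\label{lem:plan}
An optimal plan exists and has $b_T=0$. It satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item The marginal utility $\lambda_t=u'(c_t)$ is integrable. For $t<T$ we have $\E_t\lambda_{t+1}\le\lambda_t$, with equality on $\{b_t>0\}$.
\item For $1\le t<T$, both $c_t-w_t$ and $c_{t+1}-w_t$ lie in $I=[1-D,1]$. In particular $|c_{t+1}-c_t|\le1$, and $c_t,c_{t+1}\le1$ on $\{b_t=0\}$.
\item For $t\ge N$ we have $c_t\le c_T\le\max(c_t,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The plans form a closed, bounded, convex subset of $(L^2)^T$, on which the objective is concave and continuous. Hence a maximizer exists. It has $b_T=0$, since otherwise $c_T$ could be raised.

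Put $u'(0)=\infty$. On any event of $\F_{t+k}$ where $c_t$ is bounded away from zero, we can move a small amount $\epsilon$ of consumption from step $t$ to step $t+1$. Optimality and monotone convergence as $\epsilon\downarrow0$ give $\E_t\lambda_{t+1}\le\lambda_t$ on $\{c_t>0\}$. On $\{c_t=0\}$ this inequality is trivial.

We prove (ii) and the equality in (i) by backward induction, starting from $c_T-w_{T-1}=y_T\in I$. Suppose that $c_{t+1}-w_t\in I$. Where $b_t$ is bounded away from zero, so is $c_{t+1}\ge w_t$, and we can also move consumption from step $t+1$ to step $t$. Hence $u'(c_t)=\E_tu'(c_{t+1})$ on $\{b_t>0\}$. Since $u'$ is strictly decreasing and $w_t$ is $\F_{t+k}$-measurable, $c_t-w_t\in I$ on this event. On $\{b_t=0\}$ we have $c_t\ge y_t$ and $u'(c_t)\ge\E_tu'(c_{t+1})\ge u'(1)$, so again $c_t-w_t\in I$. The equation $b_t=b_{t-1}+y_t-c_t$ can be written as
\begin{equation}\label{eq:budget}
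c_t-w_{t-1}=\frac{y_t+n_t(c_t-w_t)}{n_t+1}.
\end{equation}
So $c_t-w_{t-1}\in I$, which completes the induction. At $t=1$, \eqref{eq:budget} gives $c_1\ge\eta/T$. Thus $\lambda_1$ is bounded, every $\lambda_t$ is integrable, and every $c_t$ is positive.

For $N\le t<T$ we have $\E_t\lambda_{t+1}=\lambda_{t+1}$. By (i), $c_{t+1}\ge c_t$, and the inequality is strict only if $b_t=0$. In that case $c_{t+1}\le1$. This proves (iii).
\end{proof}

\section{Theoretical Analysis}
\label{sec:theory}

Our lower bound comes from a job in which pay changes rarely, at a rate inversely proportional to the time that remains. In the \emph{spell instance}, income takes the two values $Y$ and $Y-D$. It starts at $y_1=Y$ and is a Markov chain with
\[
\Pr(y_{t+1}\ne y_t\mid\F_t)=\frac1{2(T-t+1)}.
\]
For $1\le k\le T$ define
\[
\Lambda_k=C_\alpha\,D^\alpha\Big(\ln\frac Tk\Big)^{\alpha/2},
\qquad
C_\alpha=\frac{\sqrt\pi}{2^\alpha\,\Gamma\big(\frac{1-\alpha}2\big)}.
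\]

\begin{theorem}\label{thm:lower}
Consider two workers with lookaheads $\ell$ and $k$, where $0\le\ell<k<T$. On the spell instance,
\[
V_k-V_\ell\ \ge\ (k-\ell)\big(\Lambda_k-O(Y^\alpha)\big).
\]
\end{theorem}

The proof has four steps. We first reduce the value of lookahead to the expected utility of final consumption (\S\ref{sec:marginal}). We then describe the drift and variance of optimal consumption (\S\ref{sec:moments}). This yields a formula for the final utility as a universal term minus a nonnegative deficit (\S\ref{sec:final}). Lastly, we show that the deficit is bounded on the spell instance (\S\ref{sec:spell}). The first three steps apply to every instance, and they also give the matching upper bound (\S\ref{sec:tight}).

\subsection{The Value of One More Step}
\label{sec:marginal}

Let $c^{(k)}$ denote an optimal plan with lookahead $k$.

\begin{lemma}\label{lem:marginal}
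On every instance, and for every $1\le k<T$,
\[
\gamma\,\E u\big(c_T^{(k)}\big)-1\ \le\ V_k-V_{k-1}\ \le\ \gamma\,\E u\big(c_T^{(k-1)}\big).
\]
\end{lemma}

\begin{proof}
Let $u^*(\lambda)=\max_{c\ge0}\,(u(c)-\lambda c)$. This function is decreasing, and $u^*(u'(c))=\gamma u(c)$. For a positive integrable process $\mu$, put
\[
J(\mu)=\E\sum_{t=1}^T\big(u^*(\mu_t)+\mu_ty_t\big).
\]
If $\mu$ is a supermartingale for $(\F_{t+j})_t$ and $c$ is a plan with lookahead $j$, then summation by parts gives
\[
\E\sum_t\mu_t(y_t-c_t)=\E\Big[b_T\mu_T+\sum_{t<T}b_t(\mu_t-\mu_{t+1})\Big]\ge0.
\]
Together with $u(c_t)\le u^*(\mu_t)+\mu_tc_t$, this shows that $V_j\le J(\mu)$. By Lemma~\ref{lem:plan}, both inequalities are equalities when $c=c^{(j)}$ and $\mu=u'(c^{(j)})$. Hence $V_j=J(u'(c^{(j)}))$.

\emph{Upper bound.} Let $\lambda=u'(c^{(k-1)})$. Set $\mu_T=\lambda_T$ and
\[
\mu_t=\lambda_{t+1}+\lambda_t-\E[\lambda_{t+1}\mid\F_{t+k-1}]\qquad(t<T).
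\]
Then $\mu_t$ is $\F_{t+k}$-measurable, $\E[\mu_t\mid\F_{t+k-1}]=\lambda_t$, and $\mu_t\ge\lambda_{t+1}$ for $t<T$. It follows that $\E[\mu_{t+1}\mid\F_{t+k}]=\lambda_{t+1}\le\mu_t$, so $V_k\le J(\mu)$. Also $\E\mu_ty_t=\E\lambda_ty_t$. Therefore
\[
V_k-V_{k-1}\le\E\sum_{t<T}\big(u^*(\mu_t)-u^*(\lambda_t)\big)
\le\E\sum_{t<T}\big(u^*(\lambda_{t+1})-u^*(\lambda_t)\big)\le\E u^*(\lambda_T).
\]

\emph{Lower bound.} Now let $c=c^{(k)}$, $\lambda=u'(c)$ and $\mu_t=\E[\lambda_t\mid\F_{t+k-1}]$. Then $\mu$ is a supermartingale for $(\F_{t+k-1})_t$, and again $\E\mu_ty_t=\E\lambda_ty_t$. Write $u^*=\chi+\phi$, where
\[
\chi(\lambda)=\max_{0\le x\le1}\,(u(x)-\lambda x).
\]
The function $\chi$ is convex and at most $1$, and $\phi$ vanishes on $[u'(1),\infty)$. Applying Jensen's inequality to $\chi$, we get
\[
V_k-V_{k-1}\ge J(\lambda)-J(\mu)\ge\E\sum_{t=1}^T\big(\phi(\lambda_t)-\phi(\mu_t)\big).
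\]
We claim that $\phi(\mu_{t+1})=\phi(\lambda_t)$. If $b_t>0$, then $\mu_{t+1}=\lambda_t$. If $b_t=0$, then $c_t,c_{t+1}\le1$ by Lemma~\ref{lem:plan}(ii), so both sides vanish. Moreover $\phi(\mu_1)=0$, since $c_1\le1$. The sum therefore telescopes to $\phi(\lambda_T)\ge u^*(\lambda_T)-1$.
\end{proof}

\subsection{The Drift and Variance of Consumption}
\label{sec:moments}

Fix a lookahead $0\le k<T$ and its optimal plan $c$. For $1\le t<T$ let
\[
\Delta_t=c_{t+1}-c_t,\qquad m_t=\E_t\Delta_t,\qquad v_t=\E_t\Delta_t^2.
\]
Recall that $|\Delta_t|\le1$. The optimality condition ties the drift $m_t$ to $v_t$.

\begin{lemma}\label{lem:drift}
We have $m_t\ge0$ and $2c_tm_t=(1+\gamma)v_t+O(m_t)$.
\end{lemma}

\begin{proof}
Let $\psi(r)=r-1+(r^{-\gamma}-1)/\gamma$. By Lemma~\ref{lem:plan}(i),
\begin{equation}\label{eq:psi}
m_t\ge c_t\,\E_t\psi(c_{t+1}/c_t),\qquad\text{with equality on }\{b_t>0\}.
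\end{equation}
We have
\[
\psi(r)\ge r-1-\ln r=\int_1^r\frac{x-1}x\,dx\ge\frac{(r-1)^2}{2\max(1,r)}.
\]
Hence $m_t\ge v_t/(2c_t+2)$. This proves the lemma when $c_t\le2$.

If $c_t>2$, then $b_t>0$ and $|c_{t+1}/c_t-1|\le1/c_t\le1/2$. In this range $\psi(r)=\frac{1+\gamma}2(r-1)^2+O(|r-1|^3)$. The equality in \eqref{eq:psi} now gives $2c_tm_t=(1+\gamma)v_t+O(v_t/c_t)$, and $v_t/c_t\le3m_t$.
\end{proof}

We record a consequence. For $t\le t'$, let $A=\sum_{r=t}^{t'-1}\E m_r=\E(c_{t'}-c_t)$ and $B=\sum_{r=t}^{t'-1}\E v_r$. Since $c_tm_r\ge0$,
\begin{equation}\label{eq:AB}
A^2\le\E(c_{t'}-c_t)^2=\sum_{r=t}^{t'-1}\E\big[2(c_r-c_t)m_r+v_r\big]\le3B+O(A).
\end{equation}

Next, the budget limits the variance. Let $\bar y=1-D/2$, and define the centered quantities
\[
z_t=y_t-\bar y,\qquad q_t=c_t-w_t-\bar y\quad(t<T),\qquad q_T=0.
\]
By Lemma~\ref{lem:plan}(ii), they all lie in $[-D/2,D/2]$. Equation \eqref{eq:budget} at step $t+1$, or $b_T=0$ if $t+1=T$, reads
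\begin{equation}\label{eq:q}
q_t+\Delta_t=q_{t+1}+\frac{z_{t+1}-q_{t+1}}{n_t}.
\end{equation}
Squaring, and using $2q(z-q)=z^2/2-2(q-z/2)^2$, we obtain
\begin{equation}\label{eq:variance}
\Delta_t^2=\delta_t-e_t+(q_{t+1}^2-q_t^2)-2q_t\Delta_t+O(n_t^{-2}),
\end{equation}
where
\begin{equation}\label{eq:deficit}
\delta_t=\frac{D^2}{8n_t},\qquad
e_t=\frac1{n_t}\left[\frac{D^2}8-\frac{z_{t+1}^2}2+2\Big(q_{t+1}-\frac{z_{t+1}}2\Big)^2\right]\ge0.
\end{equation}
We think of $\delta_t$ as the variance available at step $t$, and of the \emph{deficit} $e_t$ as the part that the instance leaves unused. The remaining variance is measured by the deterministic clock
\[
s_t=1+\sum_{r=t}^{N-1}\delta_r\qquad(1\le t\le N).
\]

We will use the following summation fact, for fixed $\sigma>\rho\ge0$ and numbers $x_t\ge0$:
\begin{equation}\label{eq:dyadic}
\text{if }\ \sum_{r=t}^{N-1}x_r=O(s_t^{\rho})\ \text{ for all }t<N,\quad\text{then }\ \sum_{t<N}s_t^{-\sigma}x_t=O(1).
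\end{equation}
It holds because the steps with $2^j\le s_t<2^{j+1}$ contribute $O(2^{j(\rho-\sigma)})$ to the last sum.

\begin{lemma}\label{lem:errors}
For all $t<N$ we have $\sum_{r=t}^{N-1}\E m_r=O(\sqrt{s_t})$. Moreover, the quantities
\[
\varepsilon_t=s_t^{\alpha/2-1}m_t+s_t^{(\alpha-3)/2}(v_t+\delta_t)+n_t^{-2}
\]
satisfy $\sum_{t<N}\E\varepsilon_t=O(1)$.
\end{lemma}

\begin{proof}
Take $t'=N$ in \eqref{eq:AB}. Summing the expectation of \eqref{eq:variance} and using $|2q_r|\le1$ gives $B\le A+O(s_t)$. Thus $A^2=O(s_t+A)$, so $A=O(\sqrt{s_t})$ and $B=O(s_t)$. Now apply \eqref{eq:dyadic} to $\E m_t$ with $(\rho,\sigma)=(\frac12,1-\frac\alpha2)$, and to $\E v_t+\delta_t$ with $(\rho,\sigma)=(1,\frac{3-\alpha}2)$. In both cases $\sigma>\rho$, because $\alpha<1$.
\end{proof}

\subsection{The Utility of Final Consumption}
\label{sec:final}

Lemma~\ref{lem:drift} suggests that consumption behaves like a Bessel process of dimension $\nu=2+\gamma$. The function $f$ below is the $\alpha$-th moment of that process at time $s$ when started from $x$ (see \cite[Chapter~XI]{RY}). We verify its properties directly.

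\begin{lemma}\label{lem:f}
There is a smooth function $f$ on $\mathbb R\times(0,\infty)$, even in its first argument, such that:
\begin{enumerate}[label=(\roman*)]
\item $f_s\ge0$, and $f_s=\frac12f_{xx}+\frac{1+\gamma}{2x}f_x$ for $x\ne0$;
\item $0\le f(x,s)-|x|^\alpha\le f(0,s)=\dfrac{\sqrt\pi}{\gamma\,\Gamma(\gamma/2)}\,(2s)^{\alpha/2}$;
\item $\partial_x^i\partial_s^jf=O(s^{(\alpha-i)/2-j})$ for $1\le i+j\le3$, and $f_x/x=O(s^{\alpha/2-1})$, uniformly in $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta>0$ and $s\ge0$, put $\omega=\theta/(1+2\theta s)$ and $P=(1+2\theta s)^{-\nu/2}e^{-\omega x^2}$. Define
\[
f(x,s)=\kappa\int_0^\infty(1-P)\,\theta^{-1-\alpha/2}\,d\theta,\qquad\kappa=\frac{\alpha}{2\,\Gamma(1-\alpha/2)}.
\]
By dominated convergence $f$ is continuous for $s\ge0$, and a gamma integral gives $f(x,0)=|x|^\alpha$.

By induction, $\partial_x^i\partial_s^jP$ equals $\omega^{i/2+j}P$ times a polynomial in $x\sqrt\omega$. It is therefore bounded by a constant times $\min(\theta,1/s)^{i/2+j}$. When $i+j\ge1$ the exponent exceeds $\alpha/2$. So we may differentiate under the integral for $s>0$, and integrating this bound gives the first part of (iii). The second part follows from the bound on $f_{xx}$, since $f_x(0,s)=0$.

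Direct differentiation shows that
\[
P_s=\tfrac12P_{xx}+\frac{\nu-1}{2x}P_x=-\nu\theta P-2\theta^2P_\theta.
\]
The first equality gives the equation in (i). Using the second and integrating by parts, we find
\[
f_s=\kappa\,(\nu-2+\alpha)\int_0^\infty P\,\theta^{-\alpha/2}\,d\theta=\kappa\int_0^\infty P\,\theta^{-\alpha/2}\,d\theta.
\]
There are no boundary terms, since $\theta^{1-\alpha/2}P$ vanishes at $0$ and decays like $\theta^{-1/2}$ at infinity. Hence $0\le f_s(x,s)\le f_s(0,s)$. A beta integral gives
\[
f_s(0,s)=\kappa\,(2s)^{\alpha/2-1}\,\frac{\Gamma(1-\alpha/2)\,\Gamma(1/2)}{\Gamma(1+\gamma/2)}=\frac{\alpha\sqrt\pi}{\gamma\,\Gamma(\gamma/2)}\,(2s)^{\alpha/2-1}.
\]
Integrating in $s$ proves (ii).
\end{proof}

For $t\le N$ let $g_t=f_s(c_t,s_t)$. Thus $0\le g_t=O(s_t^{\alpha/2-1})$.

\begin{lemma}\label{lem:final}
On every instance, the optimal plan with lookahead $0\le k<T$ satisfies
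\[
\gamma\,\E u(c_T)=\Lambda_{k+1}-\gamma\sum_{t<N}\E[g_te_t]+O(1).
\]
\end{lemma}

\begin{proof}
We follow the potential $\Phi_t=f(c_t,s_t)-g_tq_t^2$. Its second term is there to cancel the difference $q_{t+1}^2-q_t^2$ in \eqref{eq:variance}.

Fix $t<N$, and evaluate all derivatives at $(c_t,s_t)$. We have $|\Delta_t|\le1$, $\delta_t\le1/8$ and $s_{t+1}=s_t-\delta_t\ge\max(1,s_t/2)$. Taylor's theorem and Lemma~\ref{lem:f}(iii) therefore give
\begin{align}
f(c_{t+1},s_{t+1})-f(c_t,s_t)&=f_x\Delta_t+\tfrac12f_{xx}\Delta_t^2-g_t\delta_t+O\big(s_t^{(\alpha-3)/2}(\Delta_t^2+\delta_t)\big),\label{eq:taylor-f}\\
g_{t+1}-g_t&=f_{sx}\Delta_t+O\big(s_t^{(\alpha-3)/2}(\Delta_t^2+\delta_t)\big).\label{eq:taylor-g}
\end{align}
By Lemma~\ref{lem:drift} and the bound on $f_x/x$,
\[
f_xm_t=\frac{1+\gamma}{2c_t}f_xv_t+O\big(s_t^{\alpha/2-1}m_t\big).
\]
Take $\E_t$ in \eqref{eq:taylor-f}, and apply Lemma~\ref{lem:f}(i) followed by \eqref{eq:variance}. Since $g_tq_tm_t=O(\varepsilon_t)$, we get
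\begin{align*}
\E_tf(c_{t+1},s_{t+1})-f(c_t,s_t)&=g_t(v_t-\delta_t)+O(\varepsilon_t)\\
&=g_t\,\E_t\big[q_{t+1}^2-q_t^2-e_t\big]+O(\varepsilon_t).
\end{align*}
Consequently
\[
\E_t\Phi_{t+1}-\Phi_t=-g_t\E_te_t-\E_t\big[(g_{t+1}-g_t)q_{t+1}^2\big]+O(\varepsilon_t).
\]
The middle term on the right is also $O(\varepsilon_t)$. To see this, note that \eqref{eq:q} gives $|q_{t+1}^2-q_t^2|\le|\Delta_t|+1/n_t$, so
\[
\E_t[\Delta_tq_{t+1}^2]=q_t^2m_t+O(v_t+n_t^{-2}).
\]
Now use \eqref{eq:taylor-g} and $f_{sx}=O(s_t^{(\alpha-3)/2})$.

Summing over $t$ and applying Lemma~\ref{lem:errors} yields
\[
\E\Phi_N=\E\Phi_1-\sum_{t<N}\E[g_te_t]+O(1).
\]
It remains to evaluate the endpoints, at both of which $g_tq_t^2=O(1)$. Since $s_N=1$, Lemmas~\ref{lem:f}(ii) and~\ref{lem:plan}(iii) give $\Phi_N=u(c_N)+O(1)=u(c_T)+O(1)$. Since $c_1\le1$ and $f_x=O(1)$ for $s\ge1$, we have $\Phi_1=f(0,s_1)+O(1)$. Finally,
\[
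s_1=1+\frac{D^2}8\sum_{n=k+1}^{T-1}\frac1n=\frac{D^2}8\ln\frac T{k+1}+O(1).
\]
By Lemma~\ref{lem:f}(ii) and the subadditivity of $s\mapsto s^{\alpha/2}$, this gives $\gamma f(0,s_1)=\Lambda_{k+1}+O(1)$.
\end{proof}

\subsection{The Spell Instance}
\label{sec:spell}

By \eqref{eq:deficit}, the deficit vanishes when income is at an end of its range and $q=z/2$. The switching probabilities of the spell instance are chosen to make the second condition nearly true.

To show this we compare $q_t$ with the forecast of average future income. On any instance, define for $t<T$
\[
p_t=\frac1{n_t}\,\E_t\sum_{r>t}z_r,\qquad h_t=p_t-q_t,\qquad\xi_t=\frac1{n_t}\,(\E_{t+1}-\E_t)\sum_{r=1}^Ty_r,
\]
and set $p_T=h_T=0$. Since $\sum_{r>t}c_r=b_t+\sum_{r>t}y_r$, we have $h_t=n_t^{-1}\sum_{r>t}\E_t(c_r-c_t)$. This is nonnegative by Lemma~\ref{lem:drift}. As $p_t$ and $q_t$ lie in $[-D/2,D/2]$, it follows that $0\le h_t\le1$. The definitions give $p_t+\xi_t=p_{t+1}+(z_{t+1}-p_{t+1})/n_t$. Subtracting \eqref{eq:q}, we obtain
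\begin{equation}\label{eq:h}
h_t+\xi_t-\Delta_t=\Big(1-\frac1{n_t}\Big)h_{t+1}.
\end{equation}

\begin{lemma}\label{lem:spell}
On the spell instance, $\sum_{t<N}\E[g_te_t]=O(1)$ for every lookahead $0\le k<T$.
\end{lemma}

\begin{proof}
Here $z_t=\pm D/2$ and $\E[z_{t+1}\mid\F_t]=\frac{n_t}{n_t+1}z_t$. Hence
\[
\E[z_r\mid\F_t]=\frac{n_r+1}{n_t+1}\,z_t\quad(r\ge t),
\qquad\text{and so}\qquad
\sum_{r>t}\E[z_r\mid\F_t]=\frac{n_t}2\,z_t.
\]
Let $t\le N$ and $t<T$. The second identity, used at time $t+k$, shows that
\[
n_tp_t=\sum_{r=t+1}^{t+k}z_r+\frac{n_t-k}2\,z_{t+k}.
\]
Thus $|p_t-z_{t+k}/2|\le k/n_t$. The first identity gives $\Pr(z_{t+k}\ne z_t)=k/(2n_t+2)$. Together these imply
\begin{equation}\label{eq:forecast}
\E\,|p_t-z_t/2|\le\frac{4(k+1)}{n_t+1}\qquad(t\le N),
\end{equation}
where the case $t=T$ is trivial.

Since $z_{r+1}^2=D^2/4$ and $|q_{r+1}-z_{r+1}/2|\le1$, equation \eqref{eq:deficit} gives
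\[
e_r\le\frac2{n_r}\big(h_{r+1}+|p_{r+1}-z_{r+1}/2|\big).
\]
Taking expectations in \eqref{eq:h} gives $\E h_{r+1}/n_r=\E m_r+\E h_{r+1}-\E h_r$. With \eqref{eq:forecast} and Lemma~\ref{lem:errors}, we conclude that
\[
\sum_{r=t}^{N-1}\E e_r\le2\sum_{r=t}^{N-1}\E m_r+2+8(k+1)\sum_{n\ge k+1}\frac1{n^2}=O(\sqrt{s_t}).
\]
As $g_t=O(s_t^{\alpha/2-1})$, the lemma follows from \eqref{eq:dyadic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell<j\le k$. By Lemmas~\ref{lem:marginal}, \ref{lem:final} and~\ref{lem:spell},
\[
V_j-V_{j-1}\ge\gamma\,\E u\big(c_T^{(j)}\big)-1\ge\Lambda_{j+1}-O(1).
\]
Moreover $\Lambda_{j+1}\ge\Lambda_{k+1}\ge\Lambda_k-C_\alpha(\ln2)^{\alpha/2}$. Summing over $j$ proves the theorem for $Y=1$. Scaling incomes by $Y$ multiplies all utilities by $Y^\alpha$.
\end{proof}

\subsection{Tightness}
\label{sec:tight}

We now show that the spell instance is the worst case, up to the error term.

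\begin{theorem}\label{thm:upper}
On every instance with incomes in $[Y-D,Y]$, and for all $0\le\ell<k<T$,
\[
V_k-V_\ell\ \le\ (k-\ell)\big(\Lambda_k+O(Y^\alpha)\big).
\]
\end{theorem}

\begin{proof}
Since $g_te_t\ge0$, Lemmas~\ref{lem:marginal} and~\ref{lem:final} give $V_j-V_{j-1}\le\Lambda_j+O(1)$. For $j\le k$,
\[
\Lambda_j-\Lambda_k\le C_\alpha\big(\ln(k/j)\big)^{\alpha/2}\le C_\alpha\big(1+\ln(k/j)\big).
\]
The average of $\ln(k/j)$ over $\ell<j\le k$ is at most its average over $1\le j\le k$, which is $k^{-1}\ln(k^k/k!)\le1$. Summing over $j$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:sqrt}
Let $u(c)=\sqrt c$, and consider instances with incomes in $[0,Y]$. Then \eqref{eq:headline} holds, and for all $1\le k<T$,
\[
\sup_{\text{instances}}\,(V_k-V_0)=\Theta\Big(k\sqrt Y\,\big(1+\ln(T/k)\big)^{1/4}\Big).
\]
\end{corollary}

\begin{proof}
Equation \eqref{eq:headline} is the case $\alpha=1/2$, $D=Y$, $\ell=0$ of the two theorems. For the second claim, it remains to give a lower bound of order $k$ when $T/k$ is bounded. We use a two-valued version of the instance in \cite{NRBV}.

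Let $j=\min(k,\lfloor T/2\rfloor)\ge k/2$, and let $x\in\{0,1\}$ be a fair coin. Income is $0$ for $T-2j$ steps, then $1$ for $j$ steps, and then $x$ for $j$ steps. With lookahead $k$, the worker can consume $(1+x)/2$ in each of the last $2j$ steps, so $V_k\ge j\,\E\big[2\sqrt{(1+x)/2}\big]$. Without lookahead, her average consumption $a\in[0,1]$ in the middle block does not depend on $x$. By concavity,
\[
V_0\le j\max_{0\le a\le1}\E\big[\sqrt a+\sqrt{1+x-a}\big].
\]
No $a$ equals $(1+x)/2$ for both values of $x$. By strict concavity, the maximum is therefore smaller than $\E\big[2\sqrt{(1+x)/2}\big]$ by a positive absolute constant.
\end{proof}

\paragraph{Remark.}
Theorem~\ref{thm:lower} compares optimal values, so it applies to every algorithm with lookahead $\ell$, including randomized algorithms that know the income distribution. By averaging, each such algorithm falls behind the plan $c^{(k)}$ by the stated amount, in expectation over its coins, on some fixed income sequence in $\{Y-D,Y\}^T$.

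\section{Interventions}
\label{sec:interventions}

Minimum notice and compensation for lost hours were evaluated by simulation in \cite{NRBV}. Our theorems give the worst-case effect of two related measures, and the proofs suggest a third. We describe them for $u(c)=\sqrt c$.

\begin{itemize}
\item \textbf{Minimum advance notice:} Suppose that every worker receives $\ell$ steps of notice. Then the leading term of the worst-case gap to a worker with $k$ steps is multiplied by $1-\ell/k$. For fixed $\ell<k$, the gap is still unbounded in $T$.

\item \textbf{Guaranteed pay:} Suppose that pay never falls below $\theta Y$, where $\theta<1$. Then $D=(1-\theta)Y$, and the leading term is multiplied by $\sqrt{1-\theta}$. Halving it requires a guarantee of three quarters of full pay.

\item \textbf{Limited persistence:} Suppose that no single step changes the expected total earnings by more than a fixed number of full paychecks. Then the gap is bounded independently of $T$, as we now show.
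\end{itemize}

\begin{proposition}\label{prop:memory}
Let $S=\sum_ty_t$, and let $M\ge1$ be an integer such that $\big|\E[S\mid\F_{t+1}]-\E[S\mid\F_t]\big|\le MY$ for all $t\ge1$. Then, for all $0\le\ell<k<T$,
\[
V_k-V_\ell=O\big((k-\ell)\,Y^\alpha\,(1+\ln M)^{\alpha/2}\big).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:marginal} and Jensen's inequality, it suffices to show that $\E c_T=O(\sqrt{1+\ln M})$ for the optimal plan with any lookahead. Let $t_0=\max(1,T-M^2)$. Since $|\xi_t|\le M/n_t$, we have $\sum_{t<t_0}\xi_t^2\le1$. Squaring \eqref{eq:h} gives
\[
(\Delta_t-\xi_t)^2\le h_{t+1}^2-h_t^2+2h_t(\Delta_t-\xi_t).
\]
Let $A$ and $B$ be as in \eqref{eq:AB}, for the interval from $1$ to $t_0$. Summing the last inequality gives $\sum_{t<t_0}\E(\Delta_t-\xi_t)^2\le1+2A$, and hence $B\le4+4A$. By \eqref{eq:AB}, $A=O(1)$, so $\E c_{t_0}=O(1)$.

If $t_0\ge N$, Lemma~\ref{lem:plan}(iii) finishes the proof. Otherwise $s_{t_0}=O(1+\ln M)$, and Lemmas~\ref{lem:errors} and~\ref{lem:plan}(iii) give $\E(c_T-c_{t_0})=O(\sqrt{1+\ln M})$.
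\end{proof}

Independent incomes with no side information satisfy the hypothesis with $M=1$, so for them the gap is $O(k\sqrt Y)$. The spell instance satisfies it with $M=T$, so the order of growth in $M$ cannot be reduced.

\section{Discussions and Limitations}
\label{sec:discussion}

We have determined the worst-case value of lookahead in the setting of \cite[Theorem~1]{NRBV}, up to $O(\sqrt Y)$ per step of notice. It depends on the length of the job, and the dependence comes from persistent changes in pay. Three limitations should be kept in mind.

\paragraph{Size of the Effect.}
The factor $(\ln(T/k))^{1/4}$ grows very slowly, and we have not optimized the error term. The formula identifies the true order of growth and its constant. It is not a numerical prediction for a job of a few months.

\paragraph{Discounting and Returns.}
Our results use a known finite horizon, no discounting and unit returns. Some restriction of this kind is needed. With an infinite horizon, unit returns and a discount factor $\beta<1$, the delay argument of \cite{NRBV} gives $V_0\ge\beta^kV_k$. Discounted consumption is at most $Y/(1-\beta)$, so $V_k\le u(Y)/(1-\beta)$ by Jensen's inequality. The gap in that model is therefore at most $k\,u(Y)$.

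\paragraph{Ideal Workers.}
Both workers know the income distribution and plan optimally. The gap measures the value of information alone, and it leaves out the cost of learning the distribution or of planning badly.

\paragraph{Future Directions.}
It would be useful to find the second-order term in \eqref{eq:headline}, the sharp dependence on $k$ for independent incomes, and the corresponding formula when returns are also uncertain.

\end{document}
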